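# Entropy Regularization Can Break Symmetries and Produce Arbitrary Learning Dynamics in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Forkel et al. showed that a large enough entropy bonus drives tabular policy gradient in any Dec-POMDP to a single symmetry-equivariant policy. They conjectured that the stochastic iterates converge for every positive entropy coefficient. We determine what can happen below their threshold.

With two agents who each make one binary decision, the learning flow can reproduce any smooth inward-pointing vector field, to any $C^1$ accuracy, on a manifold that attracts every initialization. The conjecture is therefore false, and we classify the information structures on which it fails. If decisions come in stages that are made public one after another, the iterates converge whenever the stationary points are finite in number. Every other information structure admits arbitrary dynamics.

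With weight sharing, a single four-agent game reproduces a prescribed vector field for all coefficients $\alpha\in(0,1]$ at once, while the self-play return stays within $O(\alpha^2)$ of optimal. In one such game, unregularized runs from small initializations learn compatible optimal policies, but an arbitrarily small entropy bonus makes them break a symmetry and fail in cross-play. Finally, finding an approximate stationary point is PPAD-hard.

## 1 Introduction

Zero-shot coordination asks for learning algorithms whose independent runs produce compatible policies [2]. Forkel et al. [1] found that the entropy bonus of standard policy gradient methods is remarkably effective for this purpose. They proved that above a game-dependent *entropy threshold*, the tabular softmax flow has a unique limit, which respects all symmetries of the game.

Their theorem concerns policies close to uniform, while useful policies are learned at much smaller coefficients. Two expectations about that regime are natural. The first, conjectured in [1], is that learning still converges, so that seeds differ only in which convention they settle on. The second is that the bonus still favors compatibility, even where it cannot guarantee it.

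Both expectations come from viewing the bonus as a concave term in an objective. But the bonus is not the gradient of an objective. Suppose Alice's action affects what Bob observes. Bob's update values the entropy of his response, while Alice's update ignores her influence on that entropy. Although they share a reward, they optimize different things. We show that this disagreement is enough to generate every kind of dynamics.

**Our contribution for separate policies:** We prove that the learning flow of two-step games is dynamically universal (Theorem 3.3), and give a six-parameter counterexample to the conjecture (Proposition 3.1). We show that every information structure is either convergent or universal, and say which (Theorem 3.5). We also show that the stationary points are PPAD-hard to find, so changing the optimizer does not remove the difficulty (Theorem 3.6).

**Our contribution for shared weights:** The Hanabi and Overcooked experiments of [1] share weights between agents. In that setting we prove universality for arbitrarily small entropy coefficients and at essentially optimal return (Theorem 4.1). As a consequence, the bonus can itself cause symmetry-breaking, even when its stationary point is unique and equivariant (Theorem 4.2).

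## 2 Background

**Dec-POMDPs and cross-play:** We use the finite Dec-POMDPs of [1], with $n$ agents, horizon $T$ and discount factor $\gamma$. Legal actions may depend on the current observation. The letter $h$ denotes an agent together with one of its possible action-observation histories (AOHs), and $t(h)$ is its time step. The expected return is $J_{\rm SP}$, also written $J$. The cross-play return $J_{\rm XP}(\pi_1,\dots,\pi_n)$ is the expected return when the $n$ roles are assigned to the $n$ joint policies by a uniformly random bijection.

A symmetry $\phi$ is a relabeling of states, local actions and local observations that preserves the game. A policy is $\phi$-equivariant if the relabeling leaves it unchanged.

**Entropy regularized policy gradients:** Let $\pi_\theta(\cdot|h)={\rm softmax}\,\theta(\cdot|h)$, where $\theta$ lies in the space $\Theta$ of logits that sum to zero at each $h$. Let $p_\theta(h)$ be the probability of $h$, and $Q_\theta(a|h)$ the expected discounted future reward given $h$ and $a$. The vector field studied in [1] is

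$$F_\alpha(\theta)=\nabla J(\pi_\theta)+\alpha\sum_h\gamma^{t(h)}p_\theta(h)\,\nabla{\rm Ent}(\pi_\theta(\cdot|h)).$$

With $G(a|h)=Q_\theta(a|h)-\alpha\theta(a|h)$, its components are

$$F_\alpha(\theta)(a|h)=\gamma^{t(h)}p_\theta(h)\,\pi_\theta(a|h)\Big(G(a|h)-\sum_b\pi_\theta(b|h)G(b|h)\Big).\tag{1}$$

Under *weight sharing*, all agents use one table of logits and their fields are added. Then $p_\theta(h)$ denotes the expected number of agents that reach $h$.

Our constructions have $\gamma=1$, and every real choice is between two actions $\pm1$. We write $\theta(\pm1|h)=\pm u_h$, so that $z_h=\tanh u_h$ is the mean action. The flow $\dot\theta=F_\alpha(\theta)$ becomes

$$\dot u_h=\tfrac12(1-z_h^2)\Big(\frac{\partial J}{\partial z_h}-\alpha\,p_\theta(h)\,u_h\Big).\tag{2}$$

Multiplying all rewards by $M>0$ turns $F_\alpha$ into $MF_{\alpha/M}$. The *global attractor* $\mathcal A$ is the union of all orbits that are bounded for all positive and negative times.

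**Stochastic iterates:** We consider

$$\theta_{k+1}=\theta_k+\eta_k\big(F_\alpha(\theta_k)+\xi_{k+1}\big),\qquad \sum_k\eta_k=\infty,\quad\sum_k\eta_k^2<\infty,\tag{3}$$

where the $\xi_k\in\Theta$ are martingale differences with bounded conditional variance. The conjecture of [1] is that (3) converges almost surely for every $\theta_0$ and every $\alpha>0$.

We call the noise *non-degenerate* if it is bounded and its conditional covariance on $\Theta$ is at least $c(\theta_k)\,{\rm Id}$ for a continuous function $c>0$. For $\gamma=1$, REINFORCE has this property once an independent fair sign is added to the final reward. This leaves $F_\alpha$ unchanged and contributes variance $\sum_hp_\theta(h){\rm Var}_{\pi_\theta(\cdot|h)}v(\cdot|h)>0$ in each direction $v\in\Theta\setminus\{0\}$. We include such a sign in our examples whenever REINFORCE is used.

## 3 Why the entropy bonus can produce arbitrary dynamics

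The field $F_\alpha$ equals the gradient of the maximum entropy objective minus

$$\alpha\sum_h\gamma^{t(h)}\,{\rm Ent}(\pi_\theta(\cdot|h))\,\nabla p_\theta(h).$$

If Bob adapts quickly, his entropy at each observation is a nonlinear function of Alice's policy. The displayed term then acts on Alice like a neural network with one hidden unit per observation. Such networks can approximate anything. The remaining gradient part is much larger, however, and the main work is to cancel it.

**An illustrative toy example:** Let $\alpha=1$, $c=\frac12$, $w=\cosh c$ and $|\kappa|\le\frac14$. Alice observes a uniform $i\in\{1,2\}$ and chooses a compass direction $d=\pm e_i$. Bob observes $e\in\{\pm e_1,\pm e_2\}$ with probability $\frac14(1+2\kappa\langle e^\perp,d\rangle)$, where $\perp$ is rotation by a right angle. He chooses $b=\pm1$, and the reward is

$$b\,\frac{c+2w\langle e,d\rangle}{1+2\kappa\langle e^\perp,d\rangle}.$$

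**Proposition 3.1.** *For all small $\kappa\ne0$, the iterates (3) in this game, with non-degenerate noise, almost surely fail to converge from every $\theta_0$. Moreover, for any $0<\alpha_0<\alpha_1$ there is a two-agent Dec-POMDP with $T=2$ in which this holds for all $\alpha\in[\alpha_0,\alpha_1]$.*

The proof is in Appendix B. At $\kappa=0$ Bob learns nothing about Alice's action and the flow is a gradient flow. An arbitrarily weak signal thus destroys convergence.

**Universality:** Let $I=[-1,1]^m$ and $K=[-\frac12,\frac12]^m$. A smooth vector field $X$ on $I$ is *inward* if $x_iX_i(x)<0$ whenever $|x_i|\ge\frac12$. Any smooth field on a compact subset of $\mathbb R^m$ can be rescaled into the interior of $K$ and extended to an inward field.

**Definition 3.2.** The field $F_\alpha$ *$\delta$-simulates* $X$ if there are a constant $c>0$, a $C^1$ field $\tilde X$ on $K$ and a $C^1$ map $\sigma:K\to\Theta$ such that:

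1. under $\sigma(x)$, the mean actions at $m$ designated AOHs are $x_1,\dots,x_m$;
2. $F_\alpha(\sigma(x))=c\,D\sigma(x)\tilde X(x)$ and $\|\tilde X-X\|_{C^1(K)}<\delta$;
3. $\mathcal A\subset\sigma({\rm int}\,K)$.

**Theorem 3.3.** *For every $\alpha>0$, every inward $X$ and every $\delta>0$, there is a Dec-POMDP with $T=2$ and two agents, each making at most one binary decision, in which $F_\alpha$ $\delta$-simulates $X$.*

We prove this in Appendix C. By Lemma A.1, every run of the flow, and almost every run of (3), approaches $\mathcal A$. The simulated system therefore governs the long-run behavior from all initializations. Hyperbolic invariant sets persist under $C^1$-small perturbations, so limit cycles, horseshoes and hyperbolic chaotic attractors all occur.

**Which information structures allow this:** The mechanism depends on who knows what when acting.

**Definition 3.4.** An *information structure* is a finite set $\mathcal D$ of decisions $d=(i,t)$, with two transitive relations $\prec$ and $\to$. We require that $d\prec e$ implies $d\to e$, that $d\to e$ implies that $d$ is strictly earlier than $e$, and that each agent's own decisions are ordered by $\prec$.

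Write $h_d,a_d$ for the AOH and action at $d$. A Dec-POMDP *respects* the structure if:

- outside $\mathcal D$, agents have only one legal action;
- if $d\prec e$, then $h_e$ determines $(h_d,a_d)$;
- episodes can be generated from the actions and a policy-independent random seed, with $h_e$ a function of the seed and $(a_d)_{d\to e}$.

The structure is *staged* if $\mathcal D$ can be partitioned into successive stages so that $d\prec e$ and $d\to e$ both hold exactly when $d$ lies in an earlier stage than $e$.

Thus $d\prec e$ means that $e$ must know everything $d$ knew and did, and $d\to e$ means that $d$ may influence what $e$ sees. One-round games, single-agent problems with perfect recall and one-step delayed sharing [20] are staged. Signaling with persistently private information, as in Hanabi, is not.

**Theorem 3.5.** *Fix an information structure and $\alpha>0$.*

*(a) If it is staged, then in every Dec-POMDP that respects it and in which $F_\alpha$ has finitely many zeros, the iterates (3) converge almost surely.*

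*(b) Otherwise, for every inward $X$ and $\delta>0$, there is a Dec-POMDP that respects it, has at most two legal actions at each AOH, and in which $F_\alpha$ $\delta$-simulates $X$.*

We prove this in Appendix D, where we also show that the finiteness assumption is generic. Applying (b) to the planar field (9) gives a game whose only zero is unstable. So among games with finitely many zeros, the conjecture of [1] holds for an information structure if and only if that structure is staged.

**Why a different optimizer does not help:** Let $\bar Q_\theta(\cdot|h)$ be $Q_\theta(\cdot|h)$ minus its unweighted mean. By (1), the zeros of $F_\alpha$ are the solutions of $\alpha\theta=\bar Q_\theta$. One might hope to reach them by another method.

**Theorem 3.6.** *There are constants $C,\varepsilon_0>0$ for which the following problem is PPAD-hard. Given a two-agent Dec-POMDP with $T=2$, binary decisions and rewards in $[-C,C]$, find $\theta\in\Theta$ with $\|\theta-\bar Q_\theta\|_\infty\le\varepsilon_0$.*

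The proof is in Appendix E. In contrast, finding approximate stationary points of a smooth objective on a bounded polytope lies in ${\rm PPAD}\cap{\rm PLS}$ [10].

## 4 Why an arbitrarily small bonus can break symmetries

The game in Theorem 3.3 is tuned to $\alpha$. With shared weights no tuning is needed. The return is then a polynomial that can attain its maximum on a curved manifold of policies. Its gradient vanishes there, so the bonus alone determines the motion. Decreasing $\alpha$ slows this motion but does not remove it.

**Theorem 4.1.** *For every inward $X$ and $\delta>0$ there is a four-agent Dec-POMDP with $T=2$ and binary decisions such that, under weight sharing, $\max J_{\rm SP}=0$ and for every $\alpha\in(0,1]$:*

1. *$F_\alpha$ $\delta$-simulates $X$;*
2. *$J_{\rm SP}\ge-\delta\alpha^2$ on $\mathcal A$.*

*If $X$ is odd, the game can be chosen to have a symmetry $\phi$ that acts on the simulated coordinates as $x\mapsto-x$.*

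Conventions can therefore drift forever, periodically or chaotically, while the self-play return suggests that training has converged. The next theorem shows that this drift can cause a coordination failure that would not occur without regularization.

**Theorem 4.2.** *For every $\delta>0$ there is a four-agent Dec-POMDP with shared weights, $\max J_{\rm SP}=0$ and a symmetry $\phi$, with the following property. Start four independent runs of the flow from $\mathcal N(0,\rho^2{\rm Id})$ on $\Theta$, and let ${\rm XP}(t)$ be their expected cross-play return at time $t$.*

*(a) For $\alpha=0$, the flow from the uniform policy converges to an optimal $\phi$-equivariant policy, and*
$$\lim_{\rho\to0}\ \liminf_{t\to\infty}{\rm XP}(t)=0.$$

*(b) For every $\alpha\in(0,1]$, the field $F_\alpha$ has exactly one zero, and it is $\phi$-equivariant. Nevertheless, for every $\rho>0$, almost surely no limit point of a run is $\phi$-equivariant, and*
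$$\liminf_{t\to\infty}J_{\rm SP}(\pi_{\theta(t)})\ge-\delta\alpha^2,\qquad\limsup_{t\to\infty}{\rm XP}(t)\le-1 .$$
*Part (b) also holds for the REINFORCE iterates (3), including when they start at the uniform policy.*

Both theorems are proved in Appendix F.

**Limitations:** These are worst-case constructions, and we do not claim that such dynamics occur in Hanabi or Overcooked. The universal games have large rewards and slow drift. The gap in Theorem 4.2 is independent of $\alpha$, but small compared with the range of rewards. Two questions remain open: convergence in staged games with infinitely many zeros, and whether one game without weight sharing can defeat the noisy iterates for all small $\alpha$.

## 5 Related Work

The closest work is [1], which supplies the setting, the high-entropy theorem and the conjecture. The difference between the bonus and the maximum entropy gradient is also discussed in [3]. The zeros of $F_\alpha$ are the logit agent quantal response equilibria of [4]. In discounted MDPs, Boltzmann backups can have several fixed points and destabilize SARSA [14], and omitting a discount factor from the policy gradient gives a field that is not a gradient [15]. Convergence results for regularized learning in potential games [16, 17] use a potential function, and the chaos found there in [18] comes from large step sizes. Our dynamics arise in continuous time.

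Universality is known for competing species [11] and for replicator dynamics in general matrix games [12]. Common-payoff matrix games admit no such behavior, because the payoff is a Lyapunov function. Our games have common payoffs, and the bonus is the only non-gradient term. Realizing vector fields on invariant manifolds and by neural approximation are established methods [13]. Drift along a manifold of optima is studied for SGD in [19], and optima of shared policies in [21]. The backward induction in Theorem 3.5(a) is related to the decomposition of games by strategic relevance [22].

## 6 Conclusion

The guarantee of [1] does not extend in weakened form below the entropy threshold. Outside staged information structures, the bonus can generate arbitrary dynamics. With shared weights it can do so at arbitrarily small strength, and it can turn compatible runs into incompatible ones. Neither an optimal self-play return nor a unique stationary point rules this out. Our results suggest measuring cross-play between checkpoints of one run, as well as between seeds.

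## Appendix A: Auxiliary lemmas

We repeatedly use the following *maximum principle*. If a smooth function attains its maximum or minimum over a compact invariant set at some point, then its derivative along the flow vanishes there.

**Lemma A.1.** *Let $\alpha>0$, with or without weight sharing, and let $\Delta$ bound all differences $Q_\theta(a|h)-Q_\theta(b|h)$.*

*(a) Forward orbits are bounded, $\mathcal A$ is compact, and all logits on $\mathcal A$ are at least $-\Delta/\alpha$.*

*(b) The iterates (3) are almost surely bounded. Their limit set, almost surely, and the limit set of every forward orbit, is a compact connected invariant subset of $\mathcal A$ on which the flow has no proper attractor.*

*(c) Suppose $F_\alpha(\theta^*)=0$ and $DF_\alpha(\theta^*)$ has an eigenvalue with positive real part. Then the flow converges to $\theta^*$ only from a null set. With non-degenerate noise, $\mathbb P(\theta_k\to\theta^*)=0$ for every $\theta_0$.*

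*Proof.* As observed in [1, Lemma A.1], centered logits satisfy $\sum_a\pi_\theta(a|h)\theta(a|h)\ge0$. Hence (1) is positive whenever $\theta(a|h)<-\Delta/\alpha$. Put

$$V(\theta)=\tfrac12\sum_{h,a}\big(-\theta(a|h)-\Delta/\alpha\big)_+^2 .$$

Then $\langle\nabla V,F_\alpha\rangle\le0$, strictly where $V>0$. The sublevel sets of $V$ in $\Theta$ are compact, so forward orbits are bounded. By the maximum principle, $V=0$ on every compact invariant set. Thus $\mathcal A$ is the largest invariant subset of $\{V=0\}$, which proves (a).

The field $F_\alpha$ is bounded and $\nabla V$ is 1-Lipschitz. So for some $C$, the process $V(\theta_k)+C\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale, and the iterates are almost surely bounded. The limit sets of bounded orbits and of bounded Robbins–Monro sequences are internally chain transitive, which gives the remaining properties in (b) [5, Propositions 4.1, 4.2, 5.3 and Theorem 5.7].

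For the flow, (c) follows from the center-stable manifold theorem. For the iterates it is [6, Theorem 2.2.4], which extends results of Pemantle and of Brandière and Duflo. That theorem excludes convergence to a linearly unstable zero of a smooth field when the steps are square summable and the noise is bounded, with variance bounded below in the unstable directions. ∎

This lemma also restores, for all sufficiently large $\alpha$, the statement withdrawn in the errata of [1]. By (a), $\mathcal A$ then lies in the fixed ball on which [1, Appendix A] shows that the distance to the zero $\theta^\alpha$ strictly decreases. The maximum principle gives $\mathcal A=\{\theta^\alpha\}$, so (3) converges to $\theta^\alpha$ almost surely.

**Lemma A.2** (Fenichel [7, Theorem 9.1]). *Consider a smooth field $f_0+\epsilon f_1$ in variables $(u,v)\in\mathbb R^m\times\mathbb R^{m'}$. Suppose $f_0$ vanishes on the graph of a smooth map $v=g_0(u)$, and $Df_0$ has $m'$ eigenvalues with negative real part at each point of this graph. Let $B\subset\mathbb R^m$ be a compact box.*

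*There is a neighborhood $U$ of the graph over $B$ such that, for all small $\epsilon>0$, the field is tangent to the graph of a $C^2$ map $g_\epsilon$ defined near $B$. This graph contains every complete orbit that stays in $U$. On it, $\dot u=\epsilon Z_\epsilon(u)$ with $Z_\epsilon\to Z_0$ in $C^1(B)$. Here $Z_0$ is the $u$-component of the projection of $f_1$ onto the tangent space of the graph of $g_0$, along the stable subspace of $Df_0$.*

## Appendix B: Proof of Proposition 3.1

Let $u\in\mathbb R^2$ be Alice's logits, $x=\tanh u$, and $v_e$ Bob's logits. Put $\ell_e=c+w\langle e,x\rangle$ and $r_e=1+\kappa\langle e^\perp,x\rangle$. Bob observes $e$ with probability $r_e/4$, and $J=\frac14\sum_e\ell_e\tanh v_e$. By (2),

$$\dot u_i=\tfrac14(1-x_i^2)(W_i-u_i),\qquad\dot v_e=\tfrac18\,{\rm sech}^2(v_e)(\ell_e-r_ev_e),\qquad W=\tfrac w2\sum_e e\tanh v_e .$$

The zeros correspond to the solutions of ${\rm artanh}\,x=q_\kappa(x)$, where $q_\kappa=\frac w2\sum_e e\tanh(\ell_e/r_e)$. The map $q_\kappa$ is odd. Since $w^2{\rm sech}^2c=1$, we have

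$$Dq_\kappa(0)={\rm Id}-\zeta\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\zeta=c\kappa/w .$$

*Uniqueness.* Let $\tau=\tanh c$ and $t=\tanh(wx_i)$. Since $\tau^2<\frac13$, comparing power series gives, for $x_i\ge0$,

$$q_{0,i}(x)=\frac{t}{w(1-\tau^2t^2)}\le\frac{{\rm artanh}\,t}{w}=x_i .$$

Hence $\langle x,q_0(x)-{\rm artanh}\,x\rangle\le-|x|^4/6$. The smooth function $\langle x,q_\kappa(x)-q_0(x)\rangle$ is even in $x$, has no constant or quadratic part, and vanishes at $\kappa=0$. It is therefore $O(|\kappa||x|^4)$. For small $\kappa$, the only zero is $u=0$, $v_e=c$.

*Instability.* At this zero the linearized equations for $(u,W)$ close:

$$4\dot u=W-u,\qquad 8w^2\dot W=Dq_\kappa(0)u-W .$$

Their eigenvalues solve $(1+4\lambda)(1+8w^2\lambda)=1\pm i\zeta$. The other two eigenvalues of the full system equal $-1/(8w^2)$. So the Jacobian is invertible for $\zeta\neq0$. With $A=4+8w^2$, one root is

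$$\lambda=i\zeta/A+32w^2\zeta^2/A^3+O(\zeta^3),$$

whose real part is positive for small $\zeta\ne0$. By Lemma A.1(b), the iterates can converge only to this zero. By Lemma A.1(c), they almost surely do not.

*Intervals of coefficients.* The zeros stay in a compact set as $\alpha$ varies near 1. By the implicit function theorem, uniqueness and instability persist on an open interval around $\alpha=1$. Cover $[\alpha_0,\alpha_1]$ by finitely many multiples of this interval, and let nature publicly choose one of the correspondingly rescaled games. The logits of each subgame follow their own field, multiplied by a positive constant. For each $\alpha\in[\alpha_0,\alpha_1]$, the preceding argument applies to one of the subgames. ∎

## Appendix C: Proof of Theorem 3.3

By rescaling rewards we may take $\alpha=1$. We give two versions of the construction, since Theorem 3.5 needs both.

Alice observes a uniform type $i\in\{1,\dots,m\}$ and plays $a=\pm1$ with mean $x_i$. For an affine function $\ell(x)=c+\langle w,x\rangle$, the random variable $\hat\ell=c+mw_ia$ has mean $\ell(x)$.

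Bob is sent to at most one *unit* and observes only which one. Each unit has a *mass* $\nu>0$. Its *force* is $m$ times the partial gradient in $x$ of its contribution to $J$, evaluated at Bob's rest point for that $x$.

- A **signal unit** is given by affine $\ell,r$ with $\hat r\in[\frac12,\frac32]$. Bob is sent there with probability $\nu\hat r$, plays $b=\pm1$, and the reward is $b\hat\ell/\hat r$. By (2), his logit obeys $\dot v=\frac\nu2{\rm sech}^2(v)(\ell-rv)$. The force is
$$m\nu\tanh(\ell/r)\nabla\ell .\tag{4}$$
The unit is *blind* if $r=1$.

- A **two-step unit** is given by affine $\ell,\ell'$. Bob is sent there with probability $\nu$. He either stops, for reward 0, or continues and plays $b=\pm1$, for reward $\hat\ell'+b\hat\ell$. If $v'$ is his logit for continuing and $s$ its probability, then
$$\dot v=\tfrac{\nu s}2{\rm sech}^2(v)(\ell-v),\qquad\dot v'=\tfrac\nu2{\rm sech}^2(v')\big(\tfrac12(\ell'+\ell\tanh v)-v'\big).$$
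With ${\rm sig}(z)=1/(1+e^{-z})$, the force is
$$m\nu\,{\rm sig}(\ell'+\ell\tanh\ell)\,(\nabla\ell'+\tanh(\ell)\nabla\ell).\tag{5}$$

Any finite family of units with total mass at most $\frac12$ defines a game, in which Bob does nothing with the remaining probability. An extra reward $k_ia$ adds any constant vector $k$ to the total force.

Fix a smooth even function $\chi:[-1,1]\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes near $\pm1$. Define $\beta(0)=0$ and $\beta'(s)=1+\chi(s)s^2/(1-s^2)$. Then

$$\beta'\ge1,\qquad\beta={\rm artanh}\ \text{ on }[-\tfrac12,\tfrac12],\qquad s\,(\beta(s)-{\rm artanh}\,s)\le0 .\tag{6}$$

We apply $\beta$ to vectors coordinatewise. The next lemma cancels the restoring effect of Alice's own entropy on $K$ and leaves a prescribed remainder.

**Lemma C.1.** *Let $Y$ be a smooth field on $I$ and $\delta>0$. For all sufficiently small $\epsilon>0$ there is a game as above whose total force $q$ satisfies*
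$$\|q-\beta-\epsilon Y\|_{C^1(I)}\le\epsilon\delta .$$
*The units can be taken to be all signal units, or all blind or two-step units.*

*Proof. Step 1: every field is approximately a force, up to a gradient.* We ignore the mass constraint in this step. Put $r=1+\kappa x_i$ in (4), or $\ell'=\kappa x_i$ in (5). We claim that, in $C^1(I)$ as $\kappa\to0$,

$$\text{force}=\text{a gradient}+m\nu\big(\kappa E(\ell)e_i+O(\kappa^2)\big),\tag{7}$$

where $E$ is smooth, is not a polynomial, and depends only on the kind of unit. We use two facts: every $f(\ell)\nabla\ell$ is a gradient, and $x_if'(\ell)\nabla\ell$ differs from $-f(\ell)e_i$ by a gradient.

For a signal unit, the force divided by $m\nu$ is

$$\tanh(\ell)\nabla\ell-\kappa x_i\,\ell\,{\rm sech}^2(\ell)\nabla\ell+O(\kappa^2).$$

This gives (7) with $E'(z)=z\,{\rm sech}^2z$. For a two-step unit, with $S(z)={\rm sig}(z\tanh z)$, it is

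$$S(\ell)\tanh(\ell)\nabla\ell+\kappa\big[S(\ell)e_i+x_iS(\ell)(1-S(\ell))\tanh(\ell)\nabla\ell\big]+O(\kappa^2).$$

This gives (7) with $E'=S'-S(1-S)\tanh z=S(1-S)\,z\,{\rm sech}^2z$. In both cases $E'$ is not identically zero and decays at infinity, so $E$ is not a polynomial.

Given $\lambda\ne0$, take $m\nu=\lambda/\kappa$ and let $\kappa\to0$ with the sign of $\lambda$. This approximates $\lambda E(\ell)e_i$ up to a gradient. The functions $E(\ell)$, with $\ell$ affine, span a dense subspace of $C^1(I)$ [8, Theorem 4.1]. Hence there are a finite family of units with force $q_1$, and a smooth $\psi$, such that

$$\|q_1-\nabla\psi-Y\|_{C^1(I)}<\delta/2 .$$

By approximation in $C^2(I)$, we may take $\psi$ to be a polynomial.

*Step 2: monotone ridge fields need almost no mass.* Consider $f(\langle w,x\rangle)w$, where $f$ is smooth and nondecreasing on the range of $\langle w,x\rangle$. Extend $f'$ to a continuous nonnegative function of compact support. As $\tau\to0$,

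$$\tfrac12\int f'(c)\tanh\big((s-c)/\tau\big)\,dc$$

converges to $f(s)$ in $C^1$, up to an additive constant, because its derivative is $f'$ convolved with an approximate identity. For fixed $\tau$, its Riemann sums converge in $C^1$.

A term $\lambda\tanh((\langle w,x\rangle-c)/\tau)\,w$ with $\lambda>0$ is the force of a blind unit of mass $\lambda\tau/m$. So $f(\langle w,x\rangle)w$ can be approximated arbitrarily well by a constant plus blind units of arbitrarily small total mass.

*Step 3: cancelling the gradient.* Multiply the masses from Step 1 by $\epsilon$. This gives force $\epsilon q_1$, and total mass at most $\frac14$ for small $\epsilon$.

Powers of linear forms span the polynomials, so $\psi=\sum_k\psi_k(\langle w_k,x\rangle)$. Choose $C$ larger than every $\psi_k''$ on the relevant intervals. Then

$$\beta(x)-\epsilon\nabla\psi=\sum_i(\beta(x_i)-x_i)e_i+\epsilon\sum_k\big(C\langle w_k,x\rangle-\psi_k'(\langle w_k,x\rangle)\big)w_k+\Big({\rm Id}-\epsilon C\sum_kw_kw_k^\top\Big)x .$$

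For small $\epsilon$ the last matrix is positive definite, so the last term is a sum of fields $\langle w,x\rangle w$. Every term is therefore of the form treated in Step 2. Approximate their sum to within $\epsilon\delta/2$, using mass at most $\frac14$, and add $\epsilon q_1$. ∎

*Proof of Theorem 3.3.* Apply Lemma C.1 to the inward field $Y_i=\beta'(x_i)^2X_i$, with a small accuracy $\delta'$, and fix the resulting game and $\epsilon$.

*Slowing Alice down.* Let Alice also observe an irrelevant uniform label $j\in\{1,\dots,N\}$. She now has logits $u_{ij}$, and $x_i=\frac1N\sum_j\tanh u_{ij}$. Bob's equations are unchanged, and

$$\dot u_{ij}=\frac{{\rm sech}^2u_{ij}}{2mN}\,(W_i-u_{ij}),$$

where $W_i=m\,\partial J/\partial x_i$ depends only on Bob's logits. If $\Lambda'=\cosh^2$, then

$$\frac d{dt}\big(\Lambda(u_{ij})-\Lambda(u_{ij'})\big)=-\frac{u_{ij}-u_{ij'}}{2mN}.$$

By the maximum principle, $u_{ij}=u_{ij'}$ on $\mathcal A$. We restrict to this invariant subspace and write $u_i$ for the common value. There the field has the form $f_0+N^{-1}f_1$, where $f_0$ moves only Bob and $f_1$ moves only Alice.

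*Locating the attractor.* Fix $u$. Bob has a unique rest point $g_0(u)$, at which his Jacobian is triangular with negative diagonal. It is his only bounded complete orbit, by the maximum principle applied first to the logits $v$ and then to the logits $v'$.

By Lemma A.1(a), the attractors are bounded uniformly in $N$. Any limit of points of these attractors, as $N\to\infty$, lies on a bounded complete orbit of $f_0$, and hence on the graph of $g_0$. Choose a box $B$ containing ${\rm artanh}\,K$ and the $u$-projections of all the attractors. For large $N$, Lemma A.2 shows that $\mathcal A$ lies in the graph of $g_{1/N}$.

*The reduced flow.* On this graph $\dot x=\frac{\epsilon}{2mN}\tilde X(x)$, where, in $C^1$ on $\tanh B$,

$$\tilde X_i(x)\ \longrightarrow\ (1-x_i^2)^2\,\frac{q_i(x)-{\rm artanh}\,x_i}{\epsilon}\qquad(N\to\infty).$$

By (6), this limit is $X_i+O(\delta')$ in $C^1(K)$. For small $\delta'$, (6) and the inwardness of $Y$ also show that its sign is opposite to that of $x_i$ whenever $|x_i|\ge\frac12$. Both properties pass to $\tilde X$ for large $N$. The maximum principle then gives $|x_i|<\frac12$ on $\mathcal A$. Taking $\sigma$ to parametrize the graph over $K$ proves the claim for both versions of the construction. The version with signal units has $T=2$. ∎

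## Appendix D: Proof of Theorem 3.5

**(a)** Write $\theta^k$ for the logits of stage $k$, and let $h$ be an AOH of that stage. Its probability depends only on $\theta^{<k}$. Since $h$ determines all AOHs and actions of earlier stages, their policy factors cancel when we condition on $h$. Hence $Q_\theta(\cdot|h)$ does not depend on $\theta^{<k}$. Define

$$\Psi_k(\theta^k,\theta^{>k})=J(\pi_{(0,\theta^k,\theta^{>k})})+\alpha\sum_{h\text{ in stage }k}\gamma^{t(h)}p_0(h)\,{\rm Ent}(\pi_\theta(\cdot|h)),$$

where $p_0$ refers to the uniform policy. By (1),

$$F_\alpha(\theta)(\cdot|h)=\frac{p_\theta(h)}{p_0(h)}\,\nabla_{\theta(\cdot|h)}\Psi_k .$$

Call $\theta^{\ge k}$ a *partial zero* if these gradients vanish in all stages from $k$ on. Every partial zero extends to a zero by maximizing $\Psi_{k-1},\Psi_{k-2},\dots$ in turn. The maxima are attained at interior policies, because entropy has infinite slope at the boundary. So there are finitely many partial zeros.

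Let $L$ be the limit set of the iterates. Suppose inductively that $\theta^{>k}$ is constant on $L$ and is a partial zero. On $L$, the function $\Psi_k$ then strictly increases along orbits outside the invariant set $L'=\{\theta\in L:\nabla_{\theta^k}\Psi_k=0\}$. It takes finitely many values on $L'$.

If a strict Lyapunov function for a compact invariant set takes finitely many values there, that set contains every internally chain transitive set [5, Proposition 6.4]. Hence $L=L'$. Thus $\theta^k$ takes finitely many values on the connected set $L$, and is constant. By backward induction, $L$ is a single zero.

*Genericity of the assumption.* Add a reward $b(a|h)$ for playing $a$ at $h$, with $b\in\Theta$, storing histories in the state if necessary. For each $\theta$, backward recursion in time determines the unique $b$ with $\alpha\theta=\bar Q_\theta$, and this $b$ is smooth in $\theta$. By Sard's theorem, for almost every $b$ the zeros are isolated. They form a compact set, so they are finite in number.

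**(b)** Suppose first that $d\to e$ but $d\not\prec e$ for some $d,e$. Use the signal version of Appendix C, with Alice acting at $d$ and Bob at $e$.

Otherwise the two relations coincide. A finite strict partial order comes from an ordered partition exactly when incomparability is transitive. Since the structure is not staged, there are $e\prec e'$ and a decision $d$ incomparable with both. Use the version with blind and two-step units. Alice acts at $d$, Bob's first choice is made at $e$, and his second at $e'$. Nobody's relevant observation depends on Alice's action, and hers does not depend on Bob's, so her position in time does not matter. The field (1) is also the same if $e$ and $e'$ belong to different agents.

In both cases, pay the reward at the end and give all other decisions a single legal action. At each decision $f$, additionally reveal exactly the pairs $(h_c,a_c)$ with $c\prec f$. Transitivity of $\to$ shows that the game respects the structure. Transitivity of $\prec$ shows that the active decisions learn nothing beyond what they know in Appendix C. Their learning field is therefore the one analyzed there. ∎

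## Appendix E: Proof of Theorem 3.6

We reduce from Pure-Circuit. An instance asks for values in $\{0,1,\bot\}$ on nodes, subject to gates on distinct nodes.

- COPY must copy an input in $\{0,1\}$.
- NOR must output 1 if both inputs are 0, and 0 if either input is 1.
- PURIFY has two outputs, at least one of which must lie in $\{0,1\}$. Both must equal the input if it lies in $\{0,1\}$.

This problem is PPAD-complete even if every node is an output of exactly one gate and an input of exactly one gate [9, Corollary 2.3].

Decode $x_i\ge\frac14$ as 1, $x_i\le-\frac14$ as 0, and everything else as $\bot$. For each output $i$ of a gate, choose a smooth function $f_i$ of the gate's inputs. It should equal $\frac12$ when the decoded inputs force the value 1, and $-\frac12$ when they force 0. For PURIFY we also require that the first function equals $\frac12$ on nonnegative inputs, and the second equals $-\frac12$ on nonpositive inputs.

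For each of the three kinds of gate, apply Lemma C.1 with one type per node, $Y_i=f_i-x_i$ at outputs and $Y_i=0$ at inputs. Use signal units, $\delta=\frac1{100}$ and a common $\epsilon$. A small perturbation makes the three games rational while keeping the error below $\epsilon/50$. These games do not depend on the instance.

In the full game, nature draws a uniform pair consisting of a gate and one of its nodes. Alice sees only the node. Bob sees the gate and his unit in that gate's game. The construction has polynomial size and bounded rewards.

Suppose $\|\theta-\bar Q_\theta\|_\infty\le\varepsilon_0$. Bob's logits are then within $\varepsilon_0$ of their rest points. Alice's value $\bar Q_\theta(+1|i)$ is within $O(\varepsilon_0)$ of the average force at node $i$ in its two gates. For a small constant $\varepsilon_0$, this gives

$$\Big|{\rm artanh}\,x_i-\beta(x_i)-\frac\epsilon2(f_i-x_i)\Big|\le\frac\epsilon{10}.$$

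If $f_i=\frac12$ and $x_i<\frac14$, then (6) makes the expression inside the absolute value less than $-\epsilon/8$, a contradiction. So $f_i=\frac12$ implies $x_i\ge\frac14$. Likewise, $f_i=-\frac12$ implies $x_i\le-\frac14$. The decoded assignment satisfies every gate. ∎

## Appendix F: Proofs of Theorems 4.1 and 4.2

### The game

By approximating $\beta'(x_i)^2X_i$, choose an inward polynomial field $Y$ such that the field $((1-x_i^2)^2Y_i)_i$ is within $\delta/2$ of $X$ in $C^1(K)$. If $X$ is odd, take $Y$ odd. Let $D=\max(3,\deg Y)$.

Let $H(z)$ be the entropy of a sign with mean $z$, so that $H'=-{\rm artanh}$. Let $\psi$ be the cubic polynomial with $\psi(0)=\frac14$ and $H(\psi(t))=H(\frac14)+t+O(t^4)$. Let $\epsilon>0$ be small.

Each of the four agents independently draws a type, and sees only its own type and actions. For each $i\le m$ and each multi-index $\mu$ with $1\le|\mu|\le D$, there are the following types:

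- a type that plays one sign, with mean $x_i$ and logit $u_i$;
- a type that plays one sign, with mean $w_\mu$;
- a type that plays a sign with mean $s_i$, and then a second sign, with mean $y_i^\pm$ if the first was $\pm1$.

Each type that plays once has probability $\epsilon^4$. The other $m$ types share the remaining probability equally.

The variables $x_i$ are *free* and have level 0. Every other variable $z_h$ has a level and a target $P_h$, which depends only on lower levels.

| Variable | Level | Target |
|---|---|---|
| $w_{e_i}$ | $1$ | $\epsilon x_i$ |
| $w_\mu$ of degree $j\ge2$ | $j$ | $x_iw_{\mu-e_i}$, for the first $i$ with $\mu_i>0$ |
| $s_i$ | $D+1$ | $\epsilon^2Y_i(x)$ |
| $y_i^\pm$ | $D+2$ | $\psi(\pm\epsilon x_i)$ |

In the last two rows, each nonconstant monomial $x^\mu$ is replaced by $w_\mu/\epsilon$, so that these targets are affine in $w$. Let $r_h=(1\pm s_i)/2$ for $y_i^\pm$, and $r_h=1$ otherwise. Put $c_h=r_h(z_h-P_h)$.

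Each of $x_i$, $w_\mu$, $s_i$, $r_h$ and $r_hz_h$ is the expectation of a fixed function of one agent's type and actions. Each $c_h$ is at most quadratic in these quantities. It therefore has an unbiased estimator $\hat c_h$ based on two agents. For weights $\lambda_1,\dots,\lambda_{D+2}>0$ chosen below, let the final reward be

$$-\sum_h\lambda_{{\rm level}(h)}\,\hat c_h(\text{agents }1,2)\,\hat c_h(\text{agents }3,4).$$

Under weight sharing,

$$J=-\sum_h\lambda_{{\rm level}(h)}\,c_h^2 .\tag{8}$$

The maximum is 0. It is attained exactly on the graph $\mathcal M$ given by $w_\mu=\epsilon x^\mu$, $s_i=\epsilon^2Y_i(x)$ and $y_i^\pm=\psi(\pm\epsilon x_i)$. For small $\epsilon$, all these values lie in $[-\frac12,\frac12]$.

### Proof of Theorem 4.1

*Step 1: the drift along $\mathcal M$.* In logit coordinates, (2) reads $f_0+\alpha f_1$, with

$$f_0=\tfrac12\nabla J,\qquad f_1=\tfrac12\sum_hp_\theta(h)\nabla H(z_h).$$

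The gradients of the $c_h$ are independent, by triangularity. So on $\mathcal M$, the Jacobian $Df_0$ is symmetric and negative definite on the normal space. The projection in Lemma A.2 is therefore orthogonal.

Parametrize $\mathcal M$ by $x$. The projection of $f_1$ is $\frac12g^{-1}\omega$, where $g=\sum_h\nabla_xu_h\nabla_xu_h^\top$ and $\omega=\sum_hp_\theta(h)\nabla_xH(z_h)$. Here

$$g={\rm diag}\big((1-x_i^2)^{-2}\big)+\Gamma,\qquad\Gamma\succeq0,\quad\|\Gamma\|_{C^1(I)}=O(\epsilon^2).$$

Let $\bar p\in[2/m,4/m]$ be the expected number of agents with a given type that plays twice. The $i$-th such type contributes to $\omega$ the term

$$\bar p\Big(\nabla_xH(s_i)+\tfrac{1+s_i}2\nabla_xH(y_i^+)+\tfrac{1-s_i}2\nabla_xH(y_i^-)\Big)=\bar p\,\epsilon s_ie_i+O(\epsilon^4),$$

because $\nabla_xH(s_i)=O(\epsilon^4)$ and $\nabla_xH(y_i^\pm)=\pm\epsilon e_i+O(\epsilon^4)$. Writing $u=(u_1,\dots,u_m)$ for the free logits, we obtain

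$$\omega=\bar p\,\epsilon^3Y-4\epsilon^4u+O(\epsilon^4),$$

with the remainder measured in $C^1(I)$. For small $\epsilon$, the field $g^{-1}\omega/(\bar p\epsilon^3)$ is thus within $\frac34\delta$ of $X$ in $C^1(K)$.

To control the drift outside $K$, put $\xi=g^{-1}\omega$. Since $g\succeq{\rm Id}$, we have $|\xi|\le|\omega|$, and hence

$$(1-x_i^2)^{-2}\xi_i=\omega_i-(\Gamma\xi)_i=\bar p\,\epsilon^3Y_i-4\epsilon^4u_i+O\big(\epsilon^4+\epsilon^6\|u\|_\infty\big).$$

For small $\epsilon$, it follows that $u_i\xi_i<0$ whenever $|u_i|=\|u\|_\infty$ and $|x_i|\ge\frac12$. Fix such an $\epsilon$. Nothing in this step depends on the weights.

*Step 2: the attractor is close to $\mathcal M$.* Let $\mathcal L_j$ be the part of $-J$ from levels $1,\dots,j$, and let $\tau_j=\alpha+\sum_{k>j}\lambda_k$. We choose the weights in order so that the following holds for each $j$.

> For all sufficiently small $\tau_j$, with $\alpha>0$, every point of $\mathcal A$ has $|z_h|\le\frac34$ at levels $1,\dots,j$, and $\mathcal L_j\le C_j\tau_j^2$. The threshold for $\tau_j$ and the constant $C_j$ do not depend on $\alpha$ or on the later weights.

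Assume this for $j-1$. If $\lambda_j$ is small enough and $\tau_j\le\lambda_j$, then on $\mathcal A$ the lower levels are so close to their values on $\mathcal M$ that $|P_h|\le\frac23$ and $r_h\ge\frac18$ at level $j$. For $j=1$ this is automatic. Fix such a $\lambda_j$.

Let $h$ have level $j$. At a point of $\mathcal A$ where $z_h$ is extremal, the maximum principle and (2) give

$$0=-2\lambda_jr_h^2(z_h-P_h)-\alpha p_\theta(h)u_h+O(\tau_j).$$

If $|z_h|>\frac34$, the first two terms have the same sign and the first is bounded away from zero. This is impossible for small $\tau_j$.

Now consider the Jacobian of the $c_h$ at levels $1,\dots,j$ with respect to their own logits. Where all those $|z_h|$ are at most $\frac34$, it is triangular, with bounded entries and with diagonal bounded away from zero. Hence, in that region,

$$|\nabla\mathcal L_j|^2\ge c\,\mathcal L_j\quad\text{for some }c>0.\tag{$*$}$$

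The learning field is $-\frac12\nabla\mathcal L_j+O(\tau_j)$. At a maximum of $\mathcal L_j$ on $\mathcal A$, the maximum principle gives $|\nabla\mathcal L_j|=O(\tau_j)$. With $(*)$, this completes the induction. For $j=D+2$, we get $-J\le C\alpha^2$ on $\mathcal A$.

*Step 3: conclusion.* At an extremum of a free logit on $\mathcal A$, we have $4\epsilon^4\alpha|u_i|=|\partial J/\partial x_i|=O(\alpha)$. So the free logits are bounded uniformly for small $\alpha$, and $\mathcal A$ lies within $O(\alpha)$ of a fixed compact part of $\mathcal M$.

For small $\alpha$, Lemma A.2 places $\mathcal A$ in a graph whose reduced field, divided by $\alpha$, converges in $C^1$ to the drift of Step 1. The maximum principle, applied to the largest $|u_i|$, gives $x\in{\rm int}\,K$ on $\mathcal A$. Thus $F_\alpha$ $\delta$-simulates $X$ for all $\alpha\in(0,\alpha_0]$, for some $\alpha_0>0$.

Multiply the rewards by any $M\ge\max(1/\alpha_0,C/\delta)$. The simulation then holds for all $\alpha\in(0,1]$, and $-J\le MC(\alpha/M)^2\le\delta\alpha^2$ on $\mathcal A$.

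Finally, suppose $Y$ is odd. Let $\phi$ flip the signs played for $x_i$, for $s_i$, and for $w_\mu$ with $|\mu|$ odd. Give these decisions their own pair of action labels, so that $\phi$ is a bijection of each local action space. On policies, $\phi$ negates these variables and swaps $y_i^+$ with $y_i^-$. It permutes the $c_h$ within each level up to sign, and so preserves (8). Averaging the reward with its image under $\phi$ leaves (8) unchanged and makes $\phi$ a symmetry of the game. ∎

### Proof of Theorem 4.2

Apply the construction to the odd planar field

$$X(x)=\big(\tfrac1{16}-|x|^2\big)x+\tfrac1{32}x^\perp ,\tag{9}$$

decreasing $\delta$ if necessary. This field is inward, since $x_iX_i\le-\frac3{64}+\frac1{32}$ when $|x_i|\ge\frac12$. Its only zero is the origin, with eigenvalues $\frac1{16}\pm\frac i{32}$.

**(a)** At $\theta=0$, all $c_h$ below the top level vanish. So $-J=O(\lambda_{D+2})$ on a neighborhood of $0$, and this bound persists along the unregularized flow.

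Choose $\lambda_{D+2}$ in Step 2 so small that the bound forces $|z_h|\le\frac34$ at levels $1,\dots,D+1$, and $|P_h|\le\frac23$ at the top level. The top variables move towards their targets, so they stay in $[-\frac34,\frac34]$.

Thus $(*)$ holds along all these orbits. Both $-J$ and the speed, which is $O(\sqrt{-J})$, decay exponentially and uniformly. The orbits converge to $\mathcal M$, and their limit depends continuously on the initialization. The orbit of $0$ is $\phi$-equivariant because the field commutes with $\phi$. As $\rho\to0$, the four limits approach its limit in probability. Since returns are bounded, (a) follows.

**(b)** For small $\delta$, the field $\tilde X$ has exactly one zero, and its eigenvalues have positive real part. By Definition 3.2, $F_\alpha$ has exactly one zero $\theta^*$, and this zero is linearly unstable. Uniqueness makes it $\phi$-equivariant, so $x=0$ there and $\tilde X(0)=0$. For $0<|x|\le\frac15$ we obtain

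$$\langle x,\tilde X(x)\rangle\ge\big(\tfrac1{16}-\tfrac1{25}-O(\delta)\big)|x|^2>0 .$$

By Lemma A.1(c), the limit set $L$ of a run is almost surely not $\{\theta^*\}$. For small $r>0$, the set $\{\theta\in L:|x|>r\}$ is then nonempty, and the flow maps its closure into it. It contains an attractor, so by Lemma A.1(b) it is all of $L$. The maximum principle now gives $|x|>\frac15$ on $L$. No point of $L$ is $\phi$-equivariant, and Theorem 4.1 gives the bound on $J_{\rm SP}$.

It remains to bound the cross-play return. Average the law of one agent's type and actions over the randomness of a run. Since the agent has perfect recall, this average is the law of some policy $\bar\pi$. The four runs are independent and the agents never observe each other, so ${\rm XP}(t)=J(\bar\pi)$.

The law of a run is $\phi$-invariant, for the flow and for REINFORCE. Hence $\mathbb Ex_i=0$. Keeping only the constraints for $w_{2e_1}$ and $w_{2e_2}$ in (8), we find

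$${\rm XP}(t)\le-M\lambda_2\sum_{i=1}^2\big(\mathbb Ew_{2e_i}-\mathbb Ex_i\,\mathbb Ew_{e_i}\big)^2\le-\frac{M\lambda_2}2\Big(\mathbb E\big[w_{2e_1}+w_{2e_2}\big]\Big)^2 .$$

On $L$ we have $w_{2e_1}+w_{2e_2}=\epsilon|x|^2+O(1/M)\ge\epsilon/30$ for large $M$, uniformly in $\alpha\in(0,1]$. By Fatou's lemma,

$$\limsup_{t\to\infty}{\rm XP}(t)\le-\frac{M\lambda_2\epsilon^2}{1800},$$

which is at most $-1$ for large $M$. Increasing $M$ only rescales time and returns in (a), so both parts hold for the same game. ∎
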